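\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bzeta}{\bm{\zeta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\title{A coherence threshold for counting periodicities\\ in functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

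\begin{document}
\maketitle

\begin{abstract}
The information criterion of Sagawa, Liu and Patilea finds each candidate frequency from all retained principal component scores, but judges it by the first score alone. We ask how small its penalty $\kappa\log N/N$ can be, and what is returned when it fails. We assume a fixed number of scores, a signal visible in the first one, noise with a nonsingular spectrum satisfying Brillinger's cumulant condition, and Yule--Walker fits whose maximal order diverges more slowly than $\log N$. Suppose that the largest spectral eigenvalue attains its maximum at a single frequency and is simple there. For a search over all frequencies, the consistency threshold for $\kappa$ is twice the squared coherence, at that peak, between the first ordinary and the first dynamic principal component. It can be any number in $[0,2]$. The search over the Fourier grid has the same threshold if the true frequencies lie on the grid, and below it the output is $N^{\gamma+o_p(1)}$ with an explicit $\gamma>0$. If the true frequencies stay a fixed fraction of a step away from the grid, no fixed $\kappa$ makes that search consistent. For $\kappa>1$ its output is then of order $\sqrt{N/\log N}$, and we find the constant.
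\end{abstract}

\section{Introduction}

A functional time series is a sequence of random curves indexed by time. Such data often come from cutting a long record into days, months or years, and cycles may remain after the cutting. Tests for a known period were developed by \citet{HKN}. For an unknown period, \citet{CCH} derived the Gumbel limit of the maximum of the functional periodogram.

\citet{SLP} proposed to estimate the number $r_0$ of periodicities by a stepwise criterion of BIC type. The curves are reduced to $p$ scores. At each step, the candidate frequency maximizes the sum of the $p$ residual periodograms. The candidate is kept if it lowers the logarithm of the autoregressive prediction error of the \emph{first} principal component by more than $\kappa\log N/N$, after allowing for the autoregressive order. Thus one statistic nominates a frequency and a different one judges it.

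In this paper, we ask what this division of labour does to the penalty. A false candidate is an extreme Fourier coefficient of the noise. It occurs near the peak of the spectrum and points along the first \emph{dynamic} principal component, in the sense of \citet[Chapter 9]{Bri} and \citet{HKH}. The ordinary first principal component sees only the coherent part of this extreme, and only that part has to be paid for.

For a scalar series, consistent criteria with logarithmic penalties were given by \citet{Quinn}, \citet{Wang} and \citet{KH}. The last paper combines sinusoids with an autoregression in the way used here. The scalar constant $2$ is not new: it reflects the size of the maximum of the periodogram \citep{ACH}, and \citet{NK} refined the penalty for Gaussian white noise. For random fields with coloured noise, \citet{KF} showed that surplus sinusoids go to the highest peaks of the noise periodogram, and gave a sufficient penalty. In all these criteria, a frequency is found and judged from the same series. It is also known that inaccurate frequencies lead to overestimation; see, for example, \citet{Kharin}. We know of no earlier result that gives the coherence threshold or the limits of the overcount obtained below.

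Our contributions are threefold. They concern a fixed number of scores and hold under Assumptions \ref{asp:vis}, \ref{asp:cum} and \ref{asp:H}. First, for a search over all frequencies, we find constants $\kappa_-\le\kappa_+$ such that the criterion is consistent for $\kappa>\kappa_+$ and overestimates for $\kappa<\kappa_-$. For a single simple spectral peak and a diverging bound on the autoregressive order, both equal twice a squared coherence. Second, for the original search over the Fourier grid with true frequencies on the grid, we determine the growth exponent of the output for every $\kappa>0$. For Gaussian noise with a smooth spectrum and a single peak of locally constant multiplicity at least two, the overcount has a geometric limit law. Third, we determine the growth of the output along sample sizes for which some frequencies stay off the grid. The consistency theorem of \citet{SLP} restricts neither the constant $\kappa$ nor the position of the frequencies relative to the grid. Our results show that, with Yule--Walker fits, both restrictions are needed.

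Section \ref{sec2} introduces the model and describes the large Fourier coefficients of the noise. Section \ref{sec3} recalls the algorithm and states the main results. Section \ref{sec4} evaluates the constants in examples, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\section{Trigonometric regression and the spectral peak}\label{sec2}

Consider curves in $L^2([0,1])$ of the form
\[
Y_t(u)=\mu(u)+s_t\,\omega(u)+X_t(u),\qquad s_t=\sum_{k=1}^{r_0}\rho_k\cos(t\theta_k+\phi_k),
\]
where $r_0\ge0$, the amplitudes $\rho_k$ are positive, and the frequencies $\theta_k\in(0,\pi)$ are distinct. Fix $p$ nonrandom orthonormal functions, typically the leading eigenfunctions of the covariance operator of $X_t$. The vectors of scores satisfy
\[
\bY_t=\bm\mu+s_t\,\bomega+\bX_t\in\R^p,\qquad t=1,\dots,N.
\]
Let $\Xi_l=\E[\bX_l\bX_0^{\T}]$. Fix a unit vector $\nu\in\R^p$ and put $\tilde X_t=\nu^{\T}\bX_t$. In the criterion, $\nu$ is a leading eigenvector of $\Xi_0$, so that $\tilde X_t$ is the first principal component. The proofs allow any $\nu$ satisfying the next assumption.

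\begin{asp}[Visibility]\label{asp:vis}
$\nu^{\T}\bomega\neq0$.
\end{asp}

\begin{asp}[Noise]\label{asp:cum}
The process $\{\bX_t\}$ is strictly stationary, with mean zero and all moments finite. The constants
\[
\mathcal C_k=\max_{i_1,\dots,i_k}\sum_{t_2,\dots,t_k}\bigl|\mathrm{cum}(X_0^{(i_1)},X_{t_2}^{(i_2)},\dots,X_{t_k}^{(i_k)})\bigr|
\]
satisfy $\sum_k\mathcal C_kz^k/k!<\infty$ for some $z>0$. The matrix $F(\theta)=\sum_l\Xi_le^{-\mi l\theta}$ is positive definite for every $\theta$.
\end{asp}

The cumulant condition is Assumption 2.6.3 of \citet{Bri}, which is also used by \citet{SLP}. The matrix $F$ is $2\pi$ times the spectral density, and $f=\nu^{\T}F\nu$ plays the same role for $\tilde X_t$.

Let $\Lambda$ be the maximum over $\theta$ of the largest eigenvalue of $F(\theta)$. For $\theta\in[0,\pi]$ and $z\in\C^p$, define
\[
I(\theta,z)=z^*F(\theta)^{-1}z,\qquad
\mathcal M=\{(\theta,z):F(\theta)z=\Lambda z,\ \norm z^2=\Lambda\}.
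\]
Diagonalizing $F(\theta)$ shows that
\begin{equation}\label{eq:M}
\norm z^2\le\Lambda I(\theta,z),\qquad
\mathcal M=\{(\theta,z):I(\theta,z)\le1,\ \norm z^2\ge\Lambda\}.
\end{equation}

Throughout, $L=\log N$, $\lambda_j=2\pi j/N$ and $J=\{j:0<j<N/2\}$. We write ``w.h.p.'' for ``with probability tending to one''. For a scalar or vector sequence $y$, let
\[
d(y,\theta)=N^{-1/2}\sum_{t=1}^Ny_te^{-\mi t\theta},\qquad \norm y_N^2=\sum_{t=1}^N\norm{y_t}^2 .
\]
Put $\bzeta(\theta)=d(\bX,\theta)/\sqrt L$ and $\bzeta_j=\bzeta(\lambda_j)$.

\begin{lem}\label{lem:cloud}
Under Assumption \ref{asp:cum}, the following statements hold.
\begin{enumerate}
\item[(i)] For each $\alpha>0$, $\max_{j\in J}\Prob\{I(\lambda_j,\bzeta_j)\ge\alpha\}\le N^{-\alpha+o(1)}$.
\item[(ii)] The supremum of $I(\theta,\bzeta(\theta))$ over $[0,\pi]$ is at most $1+o_p(1)$. Its supremum over the points within $N^{-3/4}$ of a fixed finite set is at most $1/2+o_p(1)$.
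\item[(iii)] Fix $(\theta,z)$ and $\eta>0$. Let $J_N\subset J$ be nonrandom, with $\max_{j\in J_N}|\lambda_j-\theta|\to0$ and $\#J_N=N^{\beta+o(1)}$, where $\beta>I(\theta,z)$. Then w.h.p.\ at least $N^{\beta-I(\theta,z)-\eta}$ indices $j\in J_N$ satisfy $\norm{\bzeta_j-z}\le\eta$.
\end{enumerate}
\end{lem}

By Lemma \ref{lem:cloud}, the normalized Fourier coefficients near $\theta$ fill the ellipsoid $\{z:I(\theta,z)\le1\}$, as an independent Gaussian sample does \citep{DMR}. By \eqref{eq:M}, the longest of them lie close to $\mathcal M$.

\section{The selected number of periodicities}\label{sec3}

Given $\hat\theta_1,\dots,\hat\theta_r$, let $P_r$ be the orthogonal projection in $\R^N$ onto the span of $1$, $\cos(t\hat\theta_k)$ and $\sin(t\hat\theta_k)$, $k\le r$. Applying it to each coordinate, put
\begin{equation}\label{eq:search}
\be^{(r)}=\bY-P_r\bY,\qquad x^{(r)}=\nu^{\T}\be^{(r)},\qquad
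\hat\theta_{r+1}\in\arg\max_{\theta\in\Theta}\norm{d(\be^{(r)},\theta)}.
\end{equation}
The \emph{grid search} uses $\Theta=\{\lambda_j:j\in J\}$. The \emph{continuous search} uses $\Theta=[0,\pi]$.

For $x\in\R^N$ and a real filter $a=(a_0,\dots,a_h)$ with $a_0=1$, write
\[
c_x(l)=\frac1N\sum_{t=1}^{N-|l|}x_tx_{t+|l|},\qquad
Q_x(a)=\sum_{i,k}a_ia_kc_x(i-k),\qquad a(\theta)=\sum_ka_ke^{-\mi k\theta}.
\]
The Yule--Walker prediction error $\hat\sigma_r^2(h)$ is the minimum of $Q_{x^{(r)}}$ over filters of order $h$. For a constant $\kappa>0$, the criterion is
\[
\varphi(r,h)=\log\hat\sigma_r^2(h)+(\kappa r+h)\frac LN .
\]

\begin{alg}\label{al1}
Start from $r=0$.
\begin{enumerate}
\item[Step 1.] Find $\hat\theta_{r+1}$ from \eqref{eq:search}.
\item[Step 2.] If $\min_{0\le h\le H}\varphi(r+1,h)<\min_{0\le h\le H}\varphi(r,h)$, increase $r$ by one and return to Step 1. Otherwise output $\hat r=r$.
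\end{enumerate}
\end{alg}

With the grid search, this is the procedure of \citet{SLP}. We have fixed the method of autoregressive fitting, which they leave open, and omitted their last grid point $j=\lceil N/2\rceil$.

\begin{asp}\label{asp:H}
Either $H$ is fixed, or $H\to\infty$ and $H=o(\log N)$.
\end{asp}

Let $a_\star$ and $\sigma_\star^2$ be the prediction error filter and the error variance of the best linear predictor of $\tilde X_t$. Here the predictor uses $H$ past values if $H$ is fixed, and the whole past if $H\to\infty$. Put $g(\theta)=\sigma_\star^2/|a_\star(\theta)|^2$. This function is positive and continuous, and $g=f$ when $H\to\infty$. Define
\[
G(\theta,z)=\frac{2|\nu^{\T}z|^2}{g(\theta)},\qquad
\kappa_-=\min_{\mathcal M}G,\qquad \kappa_+=\max_{\mathcal M}G .
\]

The normalized gain of a step,
\[
\Delta_r=\kappa+\frac NL\Bigl\{\min_h\varphi(r,h)-\min_h\varphi(r+1,h)\Bigr\},
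\]
does not depend on $\kappa$, and $\hat r$ is the first $r$ with $\Delta_r\le\kappa$. Put $\bZ_j=d(\bY,\lambda_j)/\sqrt L$ and $G_j=G(\lambda_j,\bZ_j)$. By orthogonality, the grid search visits the indices in decreasing order of $\norm{\bZ_j}$. The next lemma shows that it judges them by $G_j$, even after polynomially many steps.

\begin{lem}\label{lem:gain}
Let Assumptions \ref{asp:vis}, \ref{asp:cum} and \ref{asp:H} hold, and fix $\varepsilon\in(0,1)$. The amplitudes may depend on $N$, provided that they are bounded. For the grid search, w.h.p.\ the following holds for all $r\le N^{1-\varepsilon}$: if $\hat\theta_{r+1}=\lambda_j$, then
\[
G_j\ge(1+\varepsilon)\kappa\ \Longrightarrow\ \Delta_r>\kappa,\qquad
G_j\le(1-\varepsilon)\kappa\ \Longrightarrow\ \Delta_r<\kappa .
\]
\end{lem}

Our first theorem gives the threshold for arbitrary true frequencies.

\begin{thm}\label{thm:cont}
Let Assumptions \ref{asp:vis}, \ref{asp:cum} and \ref{asp:H} hold, and use the continuous search. If $\kappa>\kappa_+$, then $\Prob(\hat r=r_0)\to1$. If $\kappa<\kappa_-$, then $\Prob(\hat r>r_0)\to1$.

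In particular, suppose that $H\to\infty$, that $\Lambda$ is attained at a single $\theta^\circ\in[0,\pi]$, and that it is a simple eigenvalue of $F(\theta^\circ)$ with unit eigenvector $v$. Then the threshold is
\begin{equation}\label{eq:coh}
\kappa_-=\kappa_+=2\,\frac{|\nu^{\T}F(\theta^\circ)v|^2}{\{\nu^{\T}F(\theta^\circ)\nu\}\{v^*F(\theta^\circ)v\}} .
\end{equation}
\end{thm}

The fraction in \eqref{eq:coh} is the squared coherence at $\theta^\circ$ between $\tilde X_t$ and the first dynamic principal component of $\bX_t$. Whenever $H\to\infty$, the Cauchy--Schwarz inequality gives $G\le2I$. Hence $\kappa_+\le2$, and every $\kappa>2$ makes the continuous search consistent.

For the grid search we can also say how large the output is. Define
\[
\tau(\kappa)=\max\{\norm z^2:\ \theta\in[0,\pi],\ z\in\C^p,\ I(\theta,z)\le1,\ G(\theta,z)\le\kappa\}.
\]
This is the squared length of the longest noise coefficient that the criterion can reject. Put $\delta_k=|\sin(N\theta_k/2)|$, which vanishes exactly when $\theta_k$ is on the grid.

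\begin{thm}\label{thm:on}
Let Assumptions \ref{asp:vis}, \ref{asp:cum} and \ref{asp:H} hold, and use the grid search. Let $N\to\infty$ along a sequence on which every $\delta_k$ is zero.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa_+$, then $\Prob(\hat r=r_0)\to1$.
\item[(ii)] For every $\kappa>0$,
\[
\frac{\log(1+\hat r)}{\log N}\to_p\gamma(\kappa):=1-\frac{\tau(\kappa)}\Lambda ,
\]
and $\gamma(\kappa)>0$ if and only if $\kappa<\kappa_-$.
\item[(iii)] Suppose also that the noise is Gaussian with $\sum_l|l|\,\norm{\Xi_l}<\infty$, that $\Lambda$ is attained at a single $\theta^\circ\in[0,\pi]$, and that the largest eigenvalue of $F(\theta)$ has the same multiplicity $q\ge2$ for all $\theta$ near $\theta^\circ$. If $0<\kappa<\kappa_+$, then
\[
\Prob(\hat r-r_0\ge m)\to(1-\kappa/\kappa_+)^{(q-1)m},\qquad m=0,1,2,\dots .
\]
\end{enumerate}
\end{thm}

A frequency off the grid leaks into about $\sqrt N$ neighbouring coefficients, where it is mixed with the noise. The corresponding level is
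\[
\tau_k(\kappa)=\max\{\norm{z+b\bomega}^2:\ z\in\C^p,\ b\in\C,\ I(\theta_k,z)\le\tfrac12,\ G(\theta_k,z+b\bomega)\le\kappa\},
\]
which is finite by Assumption \ref{asp:vis}.

\begin{thm}\label{thm:off}
Let Assumptions \ref{asp:vis}, \ref{asp:cum} and \ref{asp:H} hold, and use the grid search. Fix a nonempty set $\mathcal K\subset\{1,\dots,r_0\}$. Let $N\to\infty$ along a sequence on which $\delta_k\ge1/\log N$ for $k\in\mathcal K$ and $\delta_k=0$ for $k\notin\mathcal K$. Put $T=\max\{\tau(\kappa),\max_{k\in\mathcal K}\tau_k(\kappa)\}$. If $T>\Lambda/2$, then
\[
\hat r=\{1+o_p(1)\}\,\frac{\norm\bomega}{\pi}\Bigl(\sum_{k\in\mathcal K}\rho_k\delta_k\Bigr)\sqrt{\frac N{T\log N}} .
\]
If $T\le\Lambda/2$, then $\log(1+\hat r)/\log N\to_p1-T/\Lambda$.
\end{thm}

\begin{rem}
Shrinking a point of $\mathcal M$ shows that $\tau(\kappa)>\Lambda/2$ when $\kappa>\kappa_-/2$. So the first case applies to every $\kappa>1$ if $H\to\infty$.

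If $\theta_k/2\pi$ is irrational, then $\delta_k\ge1/\log N$ on a set of density one, by equidistribution. If it is rational, then $\delta_k=\sin(\theta_k/2)$ whenever $N\equiv1$ modulo its denominator. Therefore, if $r_0\ge1$, Theorem \ref{thm:off} applies on a set of sample sizes of positive density, and no fixed $\kappa$ makes the grid search consistent along all $N$. The main simulation of \citet{SLP} cannot show this, since its periods $5$, $6$, $15$ divide its sample sizes $120$, $480$, $960$.
\end{rem}

The last result shows what a small penalty is worth for weak periodicities.

\begin{cor}\label{cor:weak}
In the setting of Theorem \ref{thm:on}(i), let the amplitudes instead satisfy $\rho_k^2=4b_k\log N/N$ with fixed $b_k>0$. Put
\[
b_k^\circ=\max\Bigl\{\frac{\Lambda}{\norm\bomega^2},\ \frac{\kappa\,g(\theta_k)}{2(\nu^{\T}\bomega)^2}\Bigr\}.
\]
If $b_k>b_k^\circ$ for all $k$, then $\Prob(\hat r=r_0)\to1$. If $b_k<b_k^\circ$ for some $k$, then $\Prob(\hat r<r_0)\to1$.
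\end{cor}

\section{Examples}\label{sec4}

In this section the noise is Gaussian and $\nu=(1,0,\dots,0)^{\T}$. In each example, $\nu$ is the leading eigenvector of $\Xi_0$.

\subsection{Every threshold between zero and two}

Let $p=2$ and $H\to\infty$. Consider the moving average with
\[
F(\theta)=\mathrm{diag}(5,4)+2\cos\theta\;bb^{\T},\qquad b=(\cos\psi,\sin\psi)^{\T},\quad0\le\psi\le\pi/2 .
\]
Here $\Lambda\ge b^{\T}F(0)b\ge6$. An eigenvector with eigenvalue $\Lambda$ therefore cannot be orthogonal to $b$, which forces $\theta^\circ=0$. The eigenvalue is simple because $F(0)$ has trace $11$. The threshold \eqref{eq:coh} is continuous in $\psi$. It equals $2$ at $\psi=0$ and $0$ at $\psi=\pi/2$, so it takes every value in $[0,2]$. At $\psi=\pi/2$, the continuous search is consistent for every $\kappa>0$. For a scalar series the threshold is always $2$ when $H\to\infty$.

\subsection{Separable noise}

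Let $H\to\infty$ and $F(\theta)=m(\theta)\,\mathrm{diag}(\ell_1,\dots,\ell_p)$ with $\ell_1>\ell_2\ge\dots\ge\ell_p>0$. Put $\ell_2=0$ if $p=1$. Then $\kappa_\pm=2$. In the variables $u_i=|z_i|^2/\{m(\theta)\ell_i\}$, the constraints defining $\tau$ are $\sum u_i\le1$ and $u_1\le\kappa/2$. Hence
\[
\gamma(\kappa)=\Bigl(1-\frac\kappa2\Bigr)\Bigl(1-\frac{\ell_2}{\ell_1}\Bigr),\qquad0<\kappa<2 .
\]
The overcount thus depends on the second eigenvalue, although the prediction error uses only the first score. For independent Brownian motions and $p\ge2$, we have $\ell_2/\ell_1=1/9$ and $\gamma(1)=4/9$.

If moreover $m\equiv1$, $\bomega=\nu$ and $\kappa>1$, the level in Theorem \ref{thm:off} is $T=(\kappa\ell_1+\ell_2)/2$.

\subsection{A fixed autoregressive order}

When $H$ is fixed, the threshold can be arbitrarily large. Take $p=1$, $H=8$ and $X_t=\phi X_{t-12}+\epsilon_t$, with $0<\phi<1$ and unit innovation variance. The autocovariances at lags $1,\dots,8$ vanish, so $g\equiv(1-\phi^2)^{-1}$. Since $\Lambda=(1-\phi)^{-2}$, we get $\kappa_\pm=2(1+\phi)/(1-\phi)$. The choice $\kappa=5$, $H=8$ in the data analysis of \citet{SLP} is therefore inconsistent for this noise once $\phi>3/7$.

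\section{Conclusion}\label{sec5}

When frequencies are nominated by all scores and judged by one, the penalty has to cover only the part of the largest noise peak that this score sees. Under our assumptions, with a single simple peak and $H\to\infty$, this gives the threshold \eqref{eq:coh}. The continuous search has this threshold for arbitrary frequencies. The grid search has it when the frequencies are on the grid, and diverges when some stay off it.

We have not settled consistency for $\kappa\in[\kappa_-,\kappa_+]$ outside Theorem \ref{thm:on}(iii), nor the size of the overcount of the continuous search. Estimated bases and a growing number of scores are not treated. The results are first-order limits on the scale $\log N$ and give no finite-sample guarantee.

\appendix

\section{Proof of Lemma \ref{lem:cloud}}

The letter $C$ denotes constants independent of $N$. We start from the bound on moment generating functions used by \citet[Section 4.5]{Bri}. Let $W=\sum_{t\le N}b_t^{\T}\bX_t$, where the entries of the real vectors $b_t$ have modulus at most $m$. The $k$th cumulant of $W$ is at most $N(pm)^k\mathcal C_k$ in modulus, and $\mathcal C_k\le k!\,C^k$. If $m=O(\sqrt{L/N})$, the cumulant series converges absolutely for large $N$. So does the moment series, and
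\begin{equation}\label{eq:mgf}
\log\E e^W=\tfrac12\operatorname{Var}W+O(L^{3/2}N^{-1/2}).
\end{equation}

Since $\sum\norm{\Xi_l}<\infty$, the vector $\xi=d(\bX,\theta)$ satisfies, uniformly in $\theta$,
\[
\E\xi\xi^*=F(\theta)+o(1),\qquad \E\xi\xi^{\T}=F(\theta)\,N^{-1}\sum_{t=1}^Ne^{-2\mi t\theta}+o(1).
\]
The last average tends to zero uniformly on $\Omega_N=\{\lambda_j:j\in J\}\cup[N^{-3/4},\pi-N^{-3/4}]$. Put $W(\theta,b)=2L\re\{b^*\bzeta(\theta)\}$. For $b$ in a bounded subset of $\C^p$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:mgf2}
\log\E e^{W(\theta,b)}=L\{b^*F(\theta)b+o(1)\}\quad\text{uniformly on }\Omega_N .
\end{equation}
On all of $[0,\pi]$, it gives the upper bound $L\{2b^*F(\theta)b+o(1)\}$.

(i) If $I(\theta,\bzeta(\theta))\ge\alpha$, then $\re\{u^*F(\theta)^{-1/2}\bzeta(\theta)\}\ge(1-\varepsilon)\sqrt\alpha$ for some $u$ in a finite set of unit vectors that depends only on $\varepsilon$ and $p$. Apply Chernoff's inequality with $b=\sqrt\alpha F(\theta)^{-1/2}u$, and let $\varepsilon\downarrow0$. The probability is at most $N^{-\alpha+o(1)}$ on $\Omega_N$. With $b/2$ in place of $b$, it is at most $N^{-\alpha/2+o(1)}$ on $[0,\pi]$.

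(ii) Take an equally spaced net in $[0,\pi]$ with mesh of order $(NL)^{-1}$. It has $O(NL)$ points. Of these, $O(N^{1/4}L)$ lie outside $\Omega_N$ or within $2N^{-3/4}$ of the given finite set. The two bounds just proved give both assertions on the net. Bernstein's inequality $\sup\norm{\bzeta'}\le N\sup\norm\bzeta$ then gives $\sup\norm\bzeta=O_p(1)$. It also shows that $\bzeta$ changes by $O_p(1/L)$ between neighbouring net points, which proves (ii).

(iii) We use the standard second moment method with an exponential tilt. Put $b=F(\theta)^{-1}z$ and
\[
W_j=W(\lambda_j,b),\qquad U_j=e^{W_j}/\E e^{W_j},\qquad A_j=\{\norm{\bzeta_j-z}\le\varepsilon\}.
\]
For a unit vector $u$ and $s>0$, \eqref{eq:mgf2} gives, uniformly on $J_N$,
\[
\E\bigl[U_j\exp\{2Ls\re u^*(\bzeta_j-z)\}\bigr]=N^{s^2+o(1)} .
\]
Thus $\E[U_j;\ \re u^*(\bzeta_j-z)\ge s]\le N^{-s^2+o(1)}$. Finitely many such half-spaces cover the complement of $A_j$, so $\E[U_j1_{A_j}]\to1$ uniformly. On $A_j$ we have $U_j\le M$, where $M=N^{I(\theta,z)+2\varepsilon\norm b+o(1)}$.

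The $W_j$ are linear forms in $(\bX_1,\dots,\bX_N)$ with orthogonal coefficient vectors of squared length $O(L)$. The covariance matrix of $(\bX_1,\dots,\bX_N)$ has operator norm at most $\Lambda$, so that of the $W_j$ has operator norm $O(L)$. Each of its rows therefore has $O(L^4)$ entries of modulus greater than $1/L$. For these pairs $(j,k)$ we use $\E[U_j1_{A_j}U_k]\le M$. For all other pairs, \eqref{eq:mgf} gives
\[
\E[U_jU_k]=\exp\{\operatorname{Cov}(W_j,W_k)+o(1)\}=1+o(1).
\]
Hence $\bar U=(\#J_N)^{-1}\sum_{j\in J_N}U_j1_{A_j}$ satisfies $\E\bar U\to1$ and $\E\bar U^2\le1+o(1)+O(L^4M/\#J_N)$. For small $\varepsilon$ the last term vanishes, and $\bar U\to_p1$. At least $\bar U\,\#J_N/M$ of the events $A_j$ occur. Taking $\varepsilon$ small in terms of $\eta$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:gain}}

Let $c_\infty(l)=\E[\tilde X_0\tilde X_l]$, and let $\mathcal E$ be the event
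\[
\max_{l\le H}|c_{\tilde X}(l)-c_\infty(l)|\le N^{-1/3},\qquad \sup_\theta\norm{\bzeta(\theta)}^2\le2\Lambda .
\]
The bias of $c_{\tilde X}(l)$ is $O(H/N)$. Its variance is $O(1/N)$ uniformly in $l$, because $\mathcal C_2$ and $\mathcal C_4$ are finite. Chebyshev's inequality and Lemma \ref{lem:cloud}(ii) give $\Prob(\mathcal E)\to1$. We work on $\mathcal E$, where all the estimates below are deterministic. In particular, $\norm{x^{(r)}}_N^2\le CN$ for every $r$.

Two auxiliary lemmas serve both searches. In them,
\[
x=x^{(r)},\qquad x'=x^{(r+1)},\qquad \theta=\hat\theta_{r+1},\qquad D=d(x,\theta).
\]

\begin{lem}\label{lem:step}
The bound
\begin{equation}\label{eq:step}
\max_{0\le l\le H}\bigl|N\{c_x(l)-c_{x'}(l)\}-2|D|^2\cos l\theta\bigr|=O\bigl(\sqrt{H+1}\,|D|\bigr)
\end{equation}
holds uniformly over the steps of the grid search. It also holds for a step $r\le r_0$ of the continuous search if the points $0,\pm\hat\theta_1,\dots,\pm\hat\theta_{r+1}$ are at mutual distance at least $\varrho$ modulo $2\pi$, where $N\varrho\to\infty$ and $|D|=O(N\varrho)$.
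\end{lem}

\begin{proof}
The difference $u=x-x'=P_{r+1}x$ is a trigonometric sum, which we extend to all $t\in\mathbb Z$. On the grid, $u_t=2N^{-1/2}\re(De^{\mi t\theta})$. In the second case, the Gram matrix of the normalized complex exponentials differs from the identity by $O(1/(N\varrho))$, and $x$ is orthogonal to all of them except those at $\pm\theta$. The same formula then holds with a uniform error $O(N^{-1/2}|D|/(N\varrho))$. The average $N^{-1}\sum_te^{2\mi t\theta}$ is zero in the first case and $O(1/(N\varrho))$ in the second. In both cases, therefore,
\[
\sup_t|u_t|=O(|D|/\sqrt N),\qquad \sum_{t=1}^Nu_tu_{t+l}=2|D|^2\cos l\theta+O(|D|).
\]
Now
\[
N\{c_x(l)-c_{x'}(l)\}=\sum_{t=1}^{N-l}(u_tu_{t+l}+x'_tu_{t+l}+u_tx'_{t+l}).
\]
The $l$ terms missing from the first sum contribute $O(l|D|^2/N)=O(|D|)$, since $|D|=O(\sqrt N)$. On $\{1,\dots,N\}$, the vector $x'$ is orthogonal to every shift of $u$. Each of the other two sums thus reduces to $l$ boundary terms, and is at most $\sqrt l\,\norm{x'}_N\sup_t|u_t|=O(\sqrt l\,|D|)$.
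\end{proof}

Fix $\varepsilon_0>0$. Call a real sequence \emph{admissible} if it equals $\tilde X+w+y$, with $w$ and $y$ real and
\[
\norm y_N^2\le N^{1-\varepsilon_0},\qquad \norm w_N^2\le CN,\qquad w_t=\sum_mb_me^{\mi t\vartheta_m},\qquad\sum_m|b_m|\le CL .
\]
Call it \emph{clean} if this is possible with $w=0$.

\begin{lem}\label{lem:ar}
Suppose that \eqref{eq:step} holds. Then, uniformly:
\begin{enumerate}
\item[(a)] if $x$ and $x'$ are clean, then $\Delta_r=\{1+o(1)\}\,2|D|^2/\{Lg(\theta)\}+o(1)$;
\item[(b)] if $x$ is admissible and $|D|\ge N^{1/5}$, then $\Delta_r\ge N^{1/5}$ for large $N$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\hat a$ and $\hat a'$ be the Yule--Walker filters of $x$ and $x'$ at the orders selected by $\varphi$. Using each filter as a competitor for the other, and $1-1/s\le\log s\le s-1$, we obtain
\begin{equation}\label{eq:sand}
\frac{Q_x(\hat a)-Q_{x'}(\hat a)}{Q_x(\hat a)}\le\frac LN\Delta_r\le\frac{Q_x(\hat a')-Q_{x'}(\hat a')}{Q_{x'}(\hat a')} .
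\end{equation}
By \eqref{eq:step}, every filter of order at most $H$ satisfies
\begin{equation}\label{eq:Qdiff}
N\{Q_x(a)-Q_{x'}(a)\}=2|D|^2|a(\theta)|^2+O\bigl(\sqrt{H+1}\,|D|\,\norm a_1^2\bigr).
\end{equation}
A sum $\sum_t\tilde X_te^{\mi t\vartheta}$ over $\{1,\dots,N\}$, with at most $H$ terms omitted, is $O(\sqrt{NL})$. So the sample cross-covariances of $\tilde X$ and $w$ are $O(L^{3/2}N^{-1/2})$. The terms involving $y$ are $O(N^{-\varepsilon_0/2})$ by the Cauchy--Schwarz inequality. For admissible $x$, there is thus $\varepsilon_1>0$ with
\begin{equation}\label{eq:cov}
\max_{l\le H}|c_x(l)-c_\infty(l)-c_w(l)|=O(N^{-\varepsilon_1}).
\end{equation}

(a) Let $a^{(h)}$ and $\sigma_h^2$ be the population filter and prediction error of order $h$. The Toeplitz matrices of $c_\infty$ have eigenvalues between $\min f>0$ and $\max f$. By \eqref{eq:cov} with $w=0$, the sample filters and errors differ from $a^{(h)}$ and $\sigma_h^2$ by $o(1)$, uniformly in $h\le H$. Here filters are compared in the $\ell^1$ norm. Since $HL/N\to0$, the selected order $\hat h$ satisfies $\sigma^2_{\hat h}\to\sigma_\star^2$.

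Along a subsequence on which $\hat h$ is constant, uniqueness of the best predictor gives $a^{(\hat h)}=a_\star$. Along a subsequence on which $\hat h\to\infty$, we use the theorem of \citet{Baxter}: if the autocovariances are absolutely summable and the spectral density is positive, then the finite prediction filters converge in $\ell^1$ to the infinite one. Hence $\norm{\hat a-a_\star}_1\to0$ and $Q_x(\hat a)\to\sigma_\star^2$. The same holds for $\hat a'$ and $x'$. Insert this in \eqref{eq:sand} and \eqref{eq:Qdiff}. The remainder is negligible, because
\[
\sqrt{H+1}\,|D|/L\le\sqrt{(H+1)/L}\;(1+|D|^2/L).
\]

(b) The Toeplitz matrices of $c_w$ are nonnegative definite. So \eqref{eq:cov} gives $\tfrac12\min f\le Q_x(\hat a)\le c_x(0)\le C$. We use two standard properties of the Yule--Walker fit \citep[Section 8.1]{BD}: its polynomial has no zero in the closed unit disc, and the fitted autoregression has variance $c_x(0)$. By the first, $\norm{\hat a}_1\le2^H$, and $\hat a(\cdot)$ has Lipschitz constant at most $B=H2^H$. By the second, with $m=|\hat a(\theta)|$,
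\[
c_x(0)=\frac1{2\pi}\int_{-\pi}^\pi\frac{Q_x(\hat a)}{|\hat a(\lambda)|^2}\,d\lambda
\ge\frac{Q_x(\hat a)}\pi\int_0^\pi\frac{ds}{(m+Bs)^2}=\frac{Q_x(\hat a)}{m(m+\pi B)} .
\]
Since $2^H=N^{o(1)}$, we get $m\ge N^{-o(1)}$. Now \eqref{eq:sand} and \eqref{eq:Qdiff} give $\Delta_r\ge N^{-o(1)}|D|^2-N^{o(1)}|D|$, which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
Put $S_j=d(s,\lambda_j)$, so that $\bZ_j=\bzeta_j+S_j\bomega/\sqrt L$ for $j\in J$. If $r_0=0$, all $S_j$ vanish. Otherwise, for $0\le j\le N/2$, let $\theta_k$ be the true frequency nearest to $\lambda_j$. Summing geometric series gives, when $\lambda_j\ne\theta_k$,
\begin{equation}\label{eq:leak}
|S_j|=\frac{\rho_k\delta_k}{2\sqrt N\,|\sin\{(\lambda_j-\theta_k)/2\}|}+O(N^{-1/2})
=\frac{\rho_k\delta_k\sqrt N}{2\pi\,|j-N\theta_k/2\pi|}+O(N^{-1/2}).
\end{equation}
Together with $|S_j|\le C\sqrt N$, this yields $\sum_{0\le j\le N/2}|S_j|=O(\sqrt NL)$.

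We have $x^{(r)}=\tilde X+w+y$, where $w=(\nu^{\T}\bomega)(s-P_rs)$ and $y=-P_r\tilde X$. Since $\norm y_N^2\le2\Lambda L(2r+1)$, all residuals with $r\le N^{1-\varepsilon}+1$ are admissible with $\varepsilon_0=\min(\varepsilon/2,1/5)$. Let $\hat\theta_{r+1}=\lambda_j$. Then $D=\sqrt L\,\nu^{\T}\bZ_j$ and $G_j=2|D|^2/\{Lg(\lambda_j)\}$.

Suppose first that $\sqrt L\norm{\bZ_j}\ge N^{1/4}$. Then $|S_j|\ge N^{1/4}/C$, and Assumption \ref{asp:vis} gives $|D|\ge N^{1/5}$. By Lemma \ref{lem:ar}(b), both $G_j$ and $\Delta_r$ exceed $2\kappa$.

Otherwise, every index $i$ not yet removed has $|S_i|\le CN^{1/4}$. Parseval's identity gives $\norm w_N^2\le CN^{1/4}\sum_i|S_i|=O(N^{3/4}L)$ at stages $r$ and $r+1$. So $w$ can be absorbed in $y$, and both residuals are clean. Lemma \ref{lem:ar}(a) gives $\Delta_r=\{1+o(1)\}G_j+o(1)$. In either case both implications hold for large $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:cont}}

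\emph{Step 1: the true frequencies.} The rate in this step is classical for scalar series \citep{Hannan}. We show by induction on $r\le r_0$ that $\hat\theta_1,\dots,\hat\theta_r$ lie within $O_p(N^{-3/2})$ of $r$ distinct true frequencies, and that
\begin{equation}\label{eq:res}
\be^{(r)}=\bX+s^{(r)}\bomega+\bm y^{(r)},\qquad\norm{\bm y^{(r)}}_N=O_p(1),
\end{equation}
where $s^{(r)}$ is the sum of the other $r_0-r$ sinusoids.

Put $v_t=\{t-(N+1)/2\}/N$ and $\bm\eta_k(u)=N^{-1/2}\sum_t\bX_te^{-\mi t\theta_k-\mi uv_t}$. This function and its first two derivatives have second moments bounded uniformly in $u$ and $N$. Integrating the derivatives gives
\begin{equation}\label{eq:tight}
\sup_{|u|\le1}\{\norm{\bm\eta_k(u)}+\norm{\bm\eta_k'(u)}\}=O_p(1).
\end{equation}

The claim on the frequencies implies \eqref{eq:res}. Indeed,
\[
\bm y^{(r)}=-P_r\bX-(P_rs^{(r)})\bomega+\{(\mathrm{Id}-P_r)(s-s^{(r)})\}\bomega ,
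\]
and the normalized regressors are asymptotically orthonormal. The first term is $O_p(1)$ by \eqref{eq:tight} and $d(\bX,0)=O_p(1)$. The second is $O_p(N^{-1/2})$. The third is $O_p(1)$, because a change of $O_p(N^{-3/2})$ in frequency moves a sinusoid by $O_p(1)$ in $\norm\cdot_N$.

Now assume \eqref{eq:res} for some $r<r_0$, and let
\[
K_N(u)=\frac1N\sum_t\cos(uv_t)=\frac{\sin(u/2)}{N\sin(u/2N)} .
\]
By Lemma \ref{lem:cloud}(ii), uniformly on $[0,\pi]$,
\[
N^{-1/2}\norm{d(\be^{(r)},\theta)}=\max_k\tfrac12\rho_k\norm\bomega\,|K_N(N(\theta-\theta_k))|+o_p(1),
\]
where $k$ runs over the remaining sinusoids. For each $\varepsilon>0$, $|K_N(u)|$ is bounded away from $1$ on $\varepsilon\le|u|\le\pi N$. Thus $\hat u=N(\hat\theta_{r+1}-\theta_k)\to_p0$ for a remaining, possibly random, index $k$.

Up to a factor of modulus one,
\[
N^{-1/2}d(\be^{(r)},\theta_k+u/N)=\tfrac12\rho_ke^{\mi\phi_k}K_N(u)\bomega+\bm V(u),
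\]
where $\bm V$ and $\bm V'$ are $O_p(N^{-1/2})$ uniformly on $|u|\le1$. This follows from \eqref{eq:tight} for the noise, from the Cauchy--Schwarz inequality for $\bm y^{(r)}$, and from summation by parts for the other exponentials. The derivative of the squared norm vanishes at $\hat u$, so $K_N(\hat u)K_N'(\hat u)=O_p(N^{-1/2})$. On $|u|\le1$ we have $K_N(u)\ge\cos(1/2)$ and $|K_N'(u)|\ge|u|/C$. Hence $\hat u=O_p(N^{-1/2})$, and the induction is complete.

At each step $r<r_0$, w.h.p.\ the fitted frequencies are separated by a constant and $x^{(r)}$ is admissible. Moreover, $|D|=\{1+o_p(1)\}\rho_k|\nu^{\T}\bomega|\sqrt N/2$. Lemmas \ref{lem:step} and \ref{lem:ar}(b) give $\Delta_r\to_p\infty$, so $\hat r\ge r_0$ w.h.p.

\emph{Step 2: the first false frequency.} Write $\hat\theta=\hat\theta_{r_0+1}$. By \eqref{eq:res}, $d(\be^{(r_0)},\theta)/\sqrt L=\bzeta(\theta)+o_p(1)$ uniformly in $\theta$. Apply Lemma \ref{lem:cloud}(iii) to $(\theta,(1-\varepsilon)z)$ with $(\theta,z)\in\mathcal M$ and $J_N=\{j\in J:|\lambda_j-\theta|\le1/L\}$. It gives $\norm{\bzeta(\hat\theta)}^2\ge\Lambda-o_p(1)$. Lemma \ref{lem:cloud}(ii), \eqref{eq:M} and compactness then imply
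\[
\operatorname{dist}\{(\hat\theta,\bzeta(\hat\theta)),\mathcal M\}\to_p0 .
\]
By the second assertion of Lemma \ref{lem:cloud}(ii), w.h.p.\ $\hat\theta$ is farther than $N^{-3/4}$ from $0,\pi,\theta_1,\dots,\theta_{r_0}$. Since $|D|\le C\sqrt L$ w.h.p., Lemma \ref{lem:step} applies with $\varrho=N^{-3/4}/2$. Its proof shows that $\norm{x^{(r_0)}-x^{(r_0+1)}}_N=O(|D|)$, so both residuals are clean w.h.p. Lemma \ref{lem:ar}(a) gives $\Delta_{r_0}=G(\hat\theta,\bzeta(\hat\theta))+o_p(1)$. Therefore
\[
\kappa_--o_p(1)\le\Delta_{r_0}\le\kappa_++o_p(1),
\]
which proves the first two assertions.

For a single simple peak, $\mathcal M=\{(\theta^\circ,\sqrt\Lambda e^{\mi\psi}v):\psi\in\R\}$. If $H\to\infty$, then $G=2\Lambda|\nu^{\T}v|^2/f(\theta^\circ)$ on this set, and this equals \eqref{eq:coh}. \qed

\section{Proofs of Theorems \ref{thm:on} and \ref{thm:off} and Corollary \ref{cor:weak}}

\begin{proof}[Proof of Theorem \ref{thm:on}(ii) and Theorem \ref{thm:off}]
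We treat both together, taking $\mathcal K=\emptyset$ and $T=\tau(\kappa)$ for Theorem \ref{thm:on}. By \eqref{eq:M}, $0<\tau(\kappa)\le\Lambda$, with $\tau(\kappa)=\Lambda$ exactly when $\kappa\ge\kappa_-$.

Let $J_0=\{j\in J:|S_j|\le1\}$. On $J_0$ we have $\bZ_j=\bzeta_j+o(1)$. By \eqref{eq:leak}, the rest of $J$ has two parts. One consists of the indices of the true frequencies on the grid, where $\norm{\bZ_j}$ and $G_j$ diverge. The other, $J_1$, consists of $O(\sqrt N)$ indices with $\lambda_j$ within $O(N^{-1/2})$ of some $\theta_k$, $k\in\mathcal K$. Let $R(t)$ be the number of $j\in J$ with $\norm{\bZ_j}^2\ge t$, and let $R_0(t)$ be the number of these in $J_0$.

\emph{Step 1: counting the noise.} Lemma \ref{lem:cloud}(i) and \eqref{eq:M} give
\begin{equation}\label{eq:up}
\E R_0(t)\le N^{1-t/\Lambda+o(1)},\qquad t>0 .
\end{equation}
For $0<t<t'<\Lambda$ and $(\theta,z)\in\mathcal M$, apply Lemma \ref{lem:cloud}(iii) to $\sqrt{t'/\Lambda}\,z$, with $\beta=1$ and
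\begin{equation}\label{eq:JN}
J_N=\{j\in J_0:|\lambda_j-\theta|\le1/L\}.
\end{equation}
Letting $t'\downarrow t$ and using \eqref{eq:up}, we get
\begin{equation}\label{eq:count}
R_0(t)=N^{1-t/\Lambda+o_p(1)},\qquad0<t<\Lambda .
\end{equation}

\emph{Step 2: the level at which the search stops.} Fix $\eta\in(0,T)$. We claim that, for small $\varepsilon>0$, the following hold w.h.p.:
\begin{enumerate}
\item[(A)] every $j$ with $G_j\le(1+\varepsilon)\kappa$ has $\norm{\bZ_j}^2<T+\eta$;
\item[(B)] some $j$ with $G_j\le(1-\varepsilon)\kappa$ has $\norm{\bZ_j}^2\ge T-\eta$.
\end{enumerate}

For (A), note that $I$, $G$ and $\norm\cdot^2$ are homogeneous of degree two. By Lemma \ref{lem:cloud}(ii), w.h.p.\ $I(\lambda_j,\bZ_j)\le1+\varepsilon$ on $J_0$. There $G_j\le(1+\varepsilon)\kappa$ implies $\norm{\bZ_j}^2\le(1+\varepsilon)\tau(\kappa)$. By Lemma \ref{lem:cloud}(i) and a union bound, w.h.p.\ $I(\lambda_j,\bzeta_j)\le(1+\varepsilon)/2$ on $J_1$. Replacing $\lambda_j$ by the nearby $\theta_k$ changes $I$ and $G$ by factors $1+o(1)$. There $G_j\le(1+\varepsilon)\kappa$ implies $\norm{\bZ_j}^2\le(1+2\varepsilon)\tau_k(\kappa)$. This proves (A).

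For (B), suppose first that $T=\tau(\kappa)$. Shrinking a maximizer gives $(\theta,z)$ with $I<1$, $G<\kappa$ and $\norm z^2>T-\eta$. Lemma \ref{lem:cloud}(iii) with \eqref{eq:JN} provides the required index.

Suppose next that $T=\tau_k(\kappa)$ with $k\in\mathcal K$. Shrinking and perturbing a maximizer gives $z$ and $b\ne0$ with
\[
I(\theta_k,z)<\tfrac12,\qquad G(\theta_k,z+b\bomega)<\kappa,\qquad\norm{z+b\bomega}^2>T-\eta .
\]
Put $m_0=\rho_k\delta_k\sqrt{N/L}/(2\pi|b|)$. There are $N^{1/2+o(1)}$ indices with
\[
m_0\le j-N\theta_k/2\pi\le(1+1/L)m_0 ,
\]
and \eqref{eq:leak} gives $|S_j|/\sqrt L\to|b|$ uniformly over them. By the pigeonhole principle, a subset $J_N$ of size $N^{1/2+o(1)}$ has all $\arg S_j$ in one arc of length $1/L$. Every subsequence of sample sizes has a further subsequence along which these arcs converge to a point. Along it, $S_j/\sqrt L\to e^{\mi\psi}b$ uniformly on $J_N$, for some $\psi$. Lemma \ref{lem:cloud}(iii), applied to $e^{\mi\psi}z$ with $\beta=1/2$, gives w.h.p.\ an index with $\bZ_j$ as close as we wish to $e^{\mi\psi}(z+b\bomega)$. Neither $G$ nor the norm depends on $\psi$, so (B) follows.

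By \eqref{eq:up}, $R(T-\eta)\le N^{1-\varepsilon}$ w.h.p.\ for small $\varepsilon$, so Lemma \ref{lem:gain} covers all the relevant steps. By (A), the first $R(T+\eta)$ candidates are accepted. By (B), one of the first $R(T-\eta)$ fails the test. Hence, w.h.p.,
\begin{equation}\label{eq:level}
R(T+\eta)\le\hat r\le R(T-\eta).
\end{equation}

\emph{Step 3: conclusion.} If $\mathcal K=\emptyset$, then $R(t)=R_0(t)+r_0$ w.h.p. Theorem \ref{thm:on}(ii) follows from \eqref{eq:count} and \eqref{eq:level} as $\eta\downarrow0$; when $T=\Lambda$, only the upper bound is needed. If $\mathcal K\ne\emptyset$ and $T\le\Lambda/2$, the same argument applies, since $R_0(t)\le R(t)\le R_0(t)+O(\sqrt N)$.

Finally, let $\mathcal K\ne\emptyset$ and $T>\Lambda/2$. Put
\[
A_N=\pi^{-1}\norm\bomega\sqrt{N/L}\sum_{k\in\mathcal K}\rho_k\delta_k=N^{1/2+o(1)} .
\]
Counting on both sides of each $\theta_k$ in \eqref{eq:leak} gives, for fixed $s>0$,
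\[
\#\{j\in J_1:|S_j|\,\norm\bomega\ge s\sqrt L\}=\{1+o(1)\}A_N/s .
\]
For $t>\Lambda/2$, \eqref{eq:up} gives $R_0(t)=o_p(A_N)$. For fixed $\beta\in(0,\sqrt t)$, the expected number of $j\in J_1$ with $\norm{\bzeta_j}>\beta$ is at most $N^{1/2-\beta^2/\Lambda+o(1)}=o(A_N)$. By the triangle inequality,
\[
(\sqrt t+\beta)^{-1}-o_p(1)\le R(t)/A_N\le(\sqrt t-\beta)^{-1}+o_p(1).
\]
Thus $R(t)/A_N\to_pt^{-1/2}$, and \eqref{eq:level} gives $\hat r/A_N\to_pT^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:on}(i)]
W.h.p.\ the true frequencies are visited first, and Lemma \ref{lem:gain} shows that they are accepted. At all other indices $\bZ_j=\bzeta_j$. List these as $j_1,j_2,\dots$ in decreasing order of $\norm{\bzeta_j}$. For each fixed $i$, \eqref{eq:count} gives $\norm{\bzeta_{j_i}}^2\ge\Lambda-o_p(1)$. By Lemma \ref{lem:cloud}(ii), \eqref{eq:M} and compactness,
\begin{equation}\label{eq:toM}
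\operatorname{dist}\{(\lambda_{j_i},\bzeta_{j_i}),\mathcal M\}\to_p0 .
\end{equation}
So $G_{j_1}\le\kappa_++o_p(1)$, and $j_1$ is rejected w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:on}(iii)]
Filtering $\bX_t$ with the transfer function $F^{-1/2}$ gives a real standard Gaussian white noise $\bm\epsilon_t$. The vectors $\xi_j=F(\lambda_j)^{1/2}d(\bm\epsilon,\lambda_j)$, $j\in J$, are independent circular complex normal vectors with covariance matrices $F(\lambda_j)$. The mean square of $d(\bX,\lambda_j)-\xi_j$ is the average of $\norm{F(\theta)^{1/2}-F(\lambda_j)^{1/2}}_{\mathrm{HS}}^2$ against the Fej\'er kernel centred at $\lambda_j$. This is $O(1/N)$, because $F^{1/2}$ is Lipschitz. Gaussian tail bounds give
\[
\max_{j\in J}\norm{d(\bX,\lambda_j)-\xi_j}=O_p(\sqrt{L/N}).
\]
The density of $\norm{\xi_j}$ at $s$ is at most $Cs^{2p-1}e^{-s^2/\Lambda}$. So the expected number of pairs whose norms both exceed $\sqrt{0.9\Lambda L}$ and differ by less than $N^{-1/3}$ is at most $N^{2-1.8-1/3+o(1)}\to0$. Hence, w.h.p., $j_1,\dots,j_m$ are unchanged if the ranking is by $\norm{\xi_j}$, and we may define them in that way.

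Let $\Pi(\theta)$ project onto the leading eigenspace of $F(\theta)$. It is continuous near $\theta^\circ$, and $\kappa_+=2\Lambda\norm{\Pi(\theta^\circ)\nu}^2/g(\theta^\circ)>0$. For $\lambda_j$ near $\theta^\circ$, the direction $u_j$ of $\Pi(\lambda_j)\xi_j$ is uniform on the unit sphere of a $q$-dimensional complex space, and is independent of $\norm{\xi_j}$. Therefore
\[
|\nu^{\T}u_j|^2=\norm{\Pi(\lambda_j)\nu}^2B_j ,
\]
where the $B_j$ are independent $\mathrm{Beta}(1,q-1)$ variables, independent of the ranking. By \eqref{eq:toM}, $\lambda_{j_i}\to_p\theta^\circ$ and $\bzeta_{j_i}=\sqrt\Lambda\,u_{j_i}+o_p(1)$. Thus $G_{j_i}=\kappa_+B_{j_i}+o_p(1)$ for $i\le m$. Since $\Prob(B_j>s)=(1-s)^{q-1}$, Lemma \ref{lem:gain} gives the result on letting $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
At the index of $\theta_k$ we have $\bZ_j=\sqrt{b_k}\,e^{\mi\phi_k}\bomega+o_p(1)$. So $\norm{\bZ_j}^2\to_pb_k\norm\bomega^2$ and $G_j\to_p2b_k(\nu^{\T}\bomega)^2/g(\theta_k)$. The other $\bZ_j$ do not depend on the amplitudes. By \eqref{eq:toM} and Lemma \ref{lem:gain}, $\norm{\bZ_{j_1}}^2\to_p\Lambda$, and w.h.p.\ $j_1$ is rejected if it is reached. If all $b_k>b_k^\circ$, then w.h.p.\ every true index precedes $j_1$ and is accepted. If some $b_k<b_k^\circ$, then w.h.p.\ its index follows $j_1$ or fails the test, so $\hat r<r_0$.
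\end{proof}

\end{document}
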